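# The Distribution of the Rate of Convergence of the Exact Line Search Gradient Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a convex quadratic, the rate of convergence (ROC) of gradient descent with exact line search depends on the seed vector. Its essential range is known from the work of Akaike and Yu. We study how the ROC is distributed within this range by running the method backwards. With $n$ distinct eigenvalues, Akaike's map has exactly $n-1$ inverse branches, each preserves volume in logarithmic coordinates, and the variances of the preimages add up to the variance of their image. So the variance, which is Akaike's Lyapunov function, is also the density of an invariant measure.

For $n=3$ we deduce that the density of the limiting zigzag is the absolute value of the logarithm of its transverse multiplier, times a continuous function. The density has exactly two infinite spikes, and in $\mathbb R^3$ a uniform seed comes within $\varepsilon$ of the essential best ROC with probability asymptotic to an explicit multiple of $\varepsilon^2$. For every $n\ge3$ we prove that the ROC has a density and that, away from the essential best ROC, it can concentrate by at most a logarithmic factor.

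## 1. Introduction

With a constant step size, gradient descent (GD) on a quadratic has the same ROC from almost every seed. With exact line search, a random seed produces a random ROC. Yu [8], completing an analysis of Akaike [2], found its essential infimum. To our knowledge, once there is an intermediate eigenvalue, the shape of its distribution has been studied only by simulation [7, 8].

We approach it through a question that does not seem to have been asked: *does the dynamical system behind exact line search preserve a natural measure?* This looks unlikely, since the system has a Lyapunov function and drives every orbit to the boundary of its state space. Nevertheless it does, and the measure gives enough control to describe the distribution of the ROC.

### 1.1 Background materials

Let $f(x)=\frac12x^TAx$, where $A$ is symmetric with distinct eigenvalues $\lambda_1>\dots>\lambda_n>0$ and $n\geq3$. Put $a=\lambda_n/\lambda_1$ and $\alpha_i=(\lambda_i-\lambda_n)/(\lambda_1-\lambda_n)$.

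Let $p_i$ be the fraction of $\|\nabla f(x)\|^2$ carried by the $i$th eigenspace. Then $p$ lies in the probability simplex $\Delta$, whose interior we denote by $\Delta^\circ$ and whose vertices by $e_i$. One step of exact line search GD acts on $p$ by **Akaike's map**

$$(Tp)_i=\frac{p_i(\alpha_i-m(p))^2}{V(p)},\qquad m(p)=\sum_i\alpha_ip_i,\qquad V(p)=\sum_ip_i(\alpha_i-m(p))^2 .$$

Write $R=T^2$ and $b(s)=(s,0,\dots,0,1-s)$. We use two known results. First, the variance $V\le 1/4$ never decreases:

$$D(p):=V(Tp)-V(p)=\frac1{V(p)^2}\sum_{i<j<l}p_ip_jp_l\,[(\alpha_i-\alpha_j)(\alpha_i-\alpha_l)(\alpha_j-\alpha_l)]^2. \tag{1.1}$$

This is the moment determinant of [7, §2.4], expanded by the Cauchy–Binet formula.

Second, Akaike's theorem [2] says that if $p_1p_n>0$, then $R^kp\to b(L)$ for some **limit probability** $L=L(p)\in(0,1)$, and $L(Tp)=1-L(p)$. The ROC $\rho^*=\lim\|x^{(k)}\|^{1/k}$ is then (see [8, §4])

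$$\rho^*=\varrho\big(L(1-L)\big),\qquad \varrho(v)=\sqrt{\frac{(1-a)^2v}{a+(1-a)^2v}}. \tag{1.2}$$

Set

$$v_*=\tfrac12\max_i\alpha_i(1-\alpha_i),\qquad I=[s_-,s_+]=\{s:s(1-s)\ge v_*\}.$$

The worst case ROC is $\rho_{\max}=\varrho(1/4)$, and the main theorem of [8] is that the essential best ROC is $\rho_{\min}=\varrho(v_*)$.

**Random seeds.** Let $\Pi(p)=p_1\cdots p_n$ and $d\nu=dp_1\cdots dp_{n-1}/\Pi(p)$. Thus $\nu$ is Lebesgue measure in the coordinates $\xi_i=\log(p_i/p_n)$, $i<n$. Throughout, the initial $p$ has law $w\,d\nu$, where

$$w=\frac{\Gamma(n/2)}{\pi^{n/2}}\;g\,\sqrt\Pi,\qquad g\text{ continuous on }\Delta\text{ and positive on }\Delta^\circ. \tag{1.3}$$

For simple eigenvalues, $g\equiv1$ corresponds to a uniformly distributed initial gradient direction. A seed $x^{(0)}$ uniform on the unit sphere corresponds to

$$g(p)=(\lambda_1\cdots\lambda_n)^{-1}\Big(\sum_ip_i/\lambda_i^2\Big)^{-n/2}.$$

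With multiplicities $d_i$ summing to $d$, a uniform seed gives $g\propto\prod p_i^{(d_i-1)/2}(\sum p_i/\lambda_i^2)^{-d/2}$, which is also allowed.

### 1.2 Main results

For $1\le j<n$, let $\Delta_j=\{p\in\Delta^\circ:\alpha_{j+1}<m(p)<\alpha_j\}$. These are the states whose reciprocal step size lies in the $j$th gap of the spectrum.

**Theorem 1.1.** *The map $T$ is a $\nu$-preserving analytic diffeomorphism of each $\Delta_j$ onto all of $\Delta^\circ$. The inverses $S_1,\dots,S_{n-1}$ satisfy*

$$V(S_1q)+\dots+V(S_{n-1}q)=V(q),\qquad q\in\Delta^\circ. \tag{1.4}$$

*Consequently the $\sigma$-finite measure $V\,d\nu$ is invariant under $T$.*

So the variance gained in one step is exactly the total variance of the other states that lead to the same point.

When $n=3$, write $\alpha=\alpha_2$ and

$$\mu(s)=\left(\frac{(s-\alpha)(s-1+\alpha)}{s(1-s)}\right)^2 .$$

This is the eigenvalue of $R$ at $b(s)$ transverse to the line of fixed points, and $I=\{\mu\le1\}$.

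**Theorem 1.2.** *Let $n=3$. Then $L$ has a density $h$, which vanishes outside $I$ and satisfies*

$$h(s)=\Phi(s)\,\log\frac1{\mu(s)},\qquad s\in I,$$

*where $\Phi$ is continuous on the closed interval $I$ and positive in its interior. Moreover,*

$$\Phi(s_\pm)=\frac{g(b(s_\pm))}{4\sqrt{\alpha(1-\alpha)+2(\alpha-s_\pm)^2}}. \tag{1.5}$$

*In particular, $h$ is finite and continuous except at $\alpha$ and $1-\alpha$, where it diverges logarithmically.*

The two spikes merge when $\alpha=1/2$. Their coefficients are given by the convergent series (3.7) below.

**Corollary 1.3.** *Let $n=3$. As $\varepsilon\downarrow0$,*

$$\mathbb P(\rho^*\le\rho_{\min}+\varepsilon)=(C_0+o(1))\,\varepsilon^2,\qquad C_0=\frac{8v_*\,(\Phi(s_-)+\Phi(s_+))}{\sqrt{1-4v_*}\;\rho_{\min}^2(1-\rho_{\min}^2)^2}.$$

*In contrast, $\mathbb P(\rho^*\ge\rho_{\max}-\varepsilon)$ is of exact order $\sqrt\varepsilon$ if $\alpha\neq\frac12$, and $\sqrt\varepsilon\log(1/\varepsilon)$ if $\alpha=\frac12$.*

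**Theorem 1.4.** *For every $n\ge3$, the law of $L$ is equivalent to Lebesgue measure on $I$. For each compact $K\subset\operatorname{int}I$ there are $c,C,\beta>0$ such that every Borel set $E\subset K$ of Lebesgue measure $|E|>0$ satisfies*

$$c\,|E|\le\mathbb P(L\in E)\le C\,|E|\,\log^\beta(2/|E|).$$

By (1.2), the law of $\rho^*$ is therefore equivalent to Lebesgue measure on $[\rho_{\min},\rho_{\max}]$. Taking $E=K\cap\{h>t\}$ shows that the density $h$ of $L$ has all finite powers integrable on $K$. Theorem 1.2 shows that the logarithm cannot be removed in general.

**Remark 1.5.** The closest earlier work is that of Pronzato, Wynn and Zhigljavsky [7, §5]; see also [6, Ch. 7]. They identify $\operatorname{int}I$ as the stability interval, and report from simulations in $\mathbb R^3$ that $h$ is approximately a constant multiple of $\log(1/\mu)$. Theorem 1.2 proves that their fit has the correct singularities and the correct order of vanishing. It is not exact: Appendix B shows that $\Phi$ is nonconstant even for $g\equiv1$ and $\alpha=1/2$. The theorem also shows that the peak at the worst case ROC, observed in [8, §4] for $\alpha=1/2$, is infinitely high.

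**Remark 1.6.** The inverse branches come from the secular equation for a symmetric matrix compressed to a hyperplane [3]. Summing residues over inverse branches is a familiar way to check invariance for maps such as Boole's transformation, studied in [1]. We have not seen either device applied to $T$.

**Organization of the proofs.** Section 2 proves Theorem 1.1 and collects local facts. Section 3 proves Theorem 1.2 and its corollary. Section 4, which is independent of Section 3, proves Theorem 1.4. Appendix A proves two auxiliary lemmas. Constants $c,C>0$ may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

## 2. Invariance Properties of Akaike's $T$

**Proof of Theorem 1.1.** For $q\in\Delta^\circ$ let

$$G(t)=\sum_i\frac{q_i}{t-\alpha_i}.$$

This function has one simple zero $t_j$ in each gap $(\alpha_{j+1},\alpha_j)$, and no other zeros.

If $Tp=q$ and $t=m(p)$, then $t$ differs from every $\alpha_i$, we have $G(t)=\sum p_i(t-\alpha_i)/V(p)=0$, and

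$$p_i=\frac{v\,q_i}{(t-\alpha_i)^2},\qquad v=-\frac1{G'(t)}. \tag{2.1}$$

Conversely, for $t=t_j$, formula (2.1) defines a point of $\Delta^\circ$ with mean $t_j$, variance $v$ and image $q$. Thus $T:\Delta_j\to\Delta^\circ$ is a bijection with an analytic inverse $S_j$.

The poles of $1/G$ are the $t_j$, with residues $-V(S_jq)$. At infinity,

$$1/G(t)=t-m(q)-V(q)/t+O(t^{-2}).$$

Summing the residues gives (1.4).

In logarithmic coordinates, $T$ is $\xi_i\mapsto\xi_i+2\log|\alpha_i-m|-2\log|\alpha_n-m|$, and $\partial m/\partial\xi_i=p_i(\alpha_i-m)$. Its Jacobian matrix is a rank one perturbation of the identity, with determinant

$$1+\sum_{i<n}p_i(\alpha_i-m)\Big(\frac{2}{\alpha_n-m}-\frac2{\alpha_i-m}\Big)=1-2p_n-2(1-p_n)=-1 .$$

So each branch preserves $\nu$, and (1.4) gives the invariance of $V\,d\nu$. ∎

**The transfer operator.** If $p$ has $\nu$-density $\phi$, then $Tp$ has $\nu$-density $\mathcal P\phi=\sum_j\phi\circ S_j$. The hyperplanes $m=\alpha_i$ are null, so by induction the orbit almost surely stays in $\Delta^\circ$.

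We have $V=\sum_{i<j}p_ip_j(\alpha_i-\alpha_j)^2\asymp1-\max p_i$. Since $n\ge3$, this gives $w\le CV$. As $\mathcal PV=V$,

$$\mathcal P^kw\le CV\le C\qquad\text{for all }k\geq 0. \tag{2.2}$$

**The edges.** By an *edge point* we mean a point of $\Delta$ with exactly two nonzero coordinates, say $i$ and $j$. The map $T$ swaps these coordinates, so $R$ fixes the point. Write $(Rp)_l=p_lM_l(p)$, where

$$M_l(p)=\frac{(\alpha_l-m(p))^2(\alpha_l-m(Tp))^2}{V(p)V(Tp)}.$$

At an edge point $b$ we have $m(b)+m(Tb)=\alpha_i+\alpha_j$ and $m(b)m(Tb)=\alpha_i\alpha_j+V(b)$. Hence

$$M_l(b)=\Big(1+\frac{(\alpha_l-\alpha_i)(\alpha_l-\alpha_j)}{V(b)}\Big)^2. \tag{2.3}$$

In particular, some $M_l(b)$ exceeds $1$ unless $b\in b(I)$.

Put $z=(p_2,\dots,p_{n-1})$, with the maximum norm. When $V$ is bounded below and $|z|$ is small, (1.1) and (2.3) give

$$V(Rp)-V(p)\asymp|z|,\qquad M_i(p)=\Big(1-\frac{\alpha_i(1-\alpha_i)}{V(p)}\Big)^2+O(|z|). \tag{2.4}$$

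The next lemma sharpens the stability results of [2, 7, 8] to the form we need. Part (i), with the closed interval, is Akaike's; see also [5].

**Lemma 2.1.**

*(i) If the orbit of $p$ stays in $\Delta^\circ$, then $L(p)\in\operatorname{int}I$.*

*(ii) If $v_1>v_*$, then $L(1-L)<v_1$ on a neighborhood of $b(s_\pm)$.*

*(iii) Let $K\subset\operatorname{int}I$ be a compact interval. Near $b(K)$ we have $L=p_1+O(|z|)$, the functions $(s,z)=(L,z)$ are analytic coordinates, and*

$$R(s,z)=\big(s,(z_iM_i)_i\big),\quad 0\le M_i\le\theta<1,\qquad d\nu=J(s,z)\,ds\prod_i\frac{dz_i}{z_i}.$$

*Here $1<i<n$, and $J$ is continuous and positive with $J(s,0)=1/(s(1-s))$.*

**Proof.** Let $V_k$ and $Z_k$ be the values of $V$ and $|z|$ at $R^kp$.

(i) Otherwise $V_k\le v_*$ for all $k$. Choose $i$ with $\alpha_i(1-\alpha_i)=2v_*$. By (2.4), $\sum Z_k<\infty$ and $M_i(R^kp)\ge1-CZ_k$ for large $k$. The positive coordinate $(R^kp)_i$ then cannot tend to zero, contradicting Akaike's theorem.

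(ii) Suppose $Z_0\le\varepsilon$ and $|V_0-v_*|\le\varepsilon$. As long as $Z_k$ is small, (2.4) gives

$$Z_{k+1}-Z_k\le C(\varepsilon+Z_k)Z_k\le C(\varepsilon+Z_k)(V_{k+1}-V_k).$$

For small $\varepsilon$, induction yields $\varepsilon+Z_k\le2\varepsilon e^{C/4}$ for all $k$. If $V_k$ ever reaches $(v_*+v_1)/2$, it first does so with an overshoot of $O(\varepsilon)$. From then on $Z_k$ decays at a fixed geometric rate, so $V_k$ gains only $O(\varepsilon)$ more.

(iii) In the coordinates $(p_1,z)$, the map $R$ is $(p_1+O(|z|),(z_iM_i)_i)$. It is holomorphic, with $|M_i|\le\theta<1$, on a complex neighborhood of $K\times\{0\}$. On a smaller neighborhood its iterates converge uniformly, so $L=p_1+O(|z|)$ is analytic. The map $(p_1,z)\mapsto(L,z)$ fixes $K\times\{0\}$ pointwise and has Jacobian $1$ there. The remaining assertions follow. ∎

For small $\eta$, let $N(K,\eta)$ be the set $K\times(0,\eta]^{n-2}$ in these coordinates. It contains every $p\in\Delta^\circ$ that is close enough to $b(K)$ and has $L(p)\in K$. An $R$-orbit in $\Delta^\circ$ with $L\in K$ eventually enters this set, and never leaves it.

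**Lemma 2.2.** *There is $v_0>0$ such that $\Pi(Tp)\ge16\,\Pi(p)$ whenever $p\in\Delta^\circ$ and $V(Tp)\le v_0$.*

**Lemma 2.3.** *Choose a neighborhood $O_b$ of each edge point $b$. There is an integer $B$ such that every $R$-orbit in $\{V\ge v_0\}$ can be cut into at most $B$ blocks of consecutive points, each of which is a single point or lies in a single $O_b$.*

### 2.1 An overview of the proof of Theorem 1.2

When $n=3$, the map $R$ near $b(s)$ is nearly a translation of $\log z$ by $\log\mu(s)$, and the invariant measure there is nearly $ds\,d\log z$. So invariant measure flows into the edge at the rate $\log(1/\mu(s))\,ds$.

The factor $\Phi$ is the probability carried by each unit of this flow. It is governed by a sum of $w$ over an infinite tree of preimages. Identity (1.4) turns that sum into an expectation along one random backward orbit, which we can estimate.

## 3. Analysis in 3-D and Proof of Theorem 1.2

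Here $n=3$, $z=p_2$ and $2v_*=\alpha(1-\alpha)$. By (1.1) and (1.3),

$$D=\frac{4v_*^2\,\Pi}{V^2},\qquad \frac wV=\frac{g\sqrt D}{4\pi v_*}. \tag{3.1}$$

An edge point $b$ has a single vanishing coordinate $l$. By (2.3), $M_l(b)=1$ only for $b=b(s_\pm)$. We treat these two points first.

### 3.1 The neutral fixed points

**Lemma 3.1.** *Let $s_*\in\{s_-,s_+\}$ and $b_*=b(s_*)$. Each $q\in\Delta^\circ$ near $b_*$ lies on a two-sided $R$-orbit $(q_k)_{k\in\mathbb Z}$ in $\Delta^\circ$ such that, as $q\to b_*$,*

$$\sup_k|q_k-b_*|\to0,\qquad\sum_{k\in\mathbb Z}\sqrt{D(q_k)}\to\frac{\pi v_*}{\sqrt{2v_*+2(\alpha-s_*)^2}}.$$

*No backward orbit in $\Delta^\circ$ converges to $b_*$.*

**Proof.** Put $x=V-v_*$ and $y=V\circ R-V$. Since $s_*\ne1/2$ and $y$ is $z$ times a positive analytic function, $(x,y)$ are coordinates near $b_*$, in which $\Delta^\circ$ is $\{y>0\}$. On $y=0$ the multiplier (2.3) equals $((v_*-x)/(v_*+x))^2$. So $R$ is the locally invertible map

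$$x'=x+y,\qquad y'=y\big(1-4x/v_*+O(x^2+y)\big).$$

Let $\kappa=v_*/2$, $u=\sqrt{\kappa y}$ and $\zeta=x+\mathrm iu$. Then $u'=u(1-x/\kappa+O(|\zeta|^2))$, whence

$$\log\zeta'-\log\zeta=-\mathrm iu/\kappa+O(u|\zeta|). \tag{3.2}$$

Since $\arg\zeta\in(0,\pi)$, the imaginary part of (3.2) gives $\sum u_k\le C$ along any stretch of orbit on which $|\zeta|$ is small. The real part then shows that $\log|\zeta|$ varies by $O(\sup|\zeta|)$ on that stretch.

Let $\varepsilon=|\zeta(q)|$ be small. By induction, all iterates of $q$ under $R$ and its local inverse satisfy $\varepsilon/2\le|\zeta_k|\le2\varepsilon$. This proves the first limit. It also proves the last assertion, since a backward orbit converging to $b_*$ eventually follows the local inverse.

As $u_k\to0$ in both directions, $\arg\zeta_k$ decreases from $\pi$ to $0$. Summing (3.2) gives $\sum u_k=\pi\kappa+O(\varepsilon)$, so $\sum\sqrt{y_k}\to\pi\sqrt\kappa$. Finally, by (3.1),

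$$\frac yD=1+\frac{D\circ T}{D}\to1+\frac{(\alpha-s_*)^2}{v_*}\qquad\text{at }b_*.$$

This gives the second limit. ∎

### 3.2 The sum over all preimages

**Proposition 3.2.** *The function $W=\sum_{k\ge0}\mathcal P^{2k}w$ is continuous on $\Delta^\circ$, and $W\le CV$. Along any backward $R$-orbit $q=q_0,q_{-1},\dots$ in $\Delta^\circ$,*

$$0\le W(q_0)-W(q_{-1})-w(q_0)\le C\big(V(q_0)-V(q_{-1})\big), \tag{3.3}$$

$$0\le W(q)-\sum_{k\ge0}w(q_{-k})\le C\big(V(q)-\lim_kV(q_{-k})\big). \tag{3.4}$$

**Proof.** *The bound.* Let $Q_0=q$, and choose $Q_{k+1}$ among the four $R$-preimages $p$ of $Q_k$ with probabilities $V(p)/V(Q_k)$. These sum to one by (1.4). Then

$$U(q):=\frac{W(q)}{V(q)}=\mathbb E\sum_{k\ge0}\frac{w(Q_k)}{V(Q_k)}. \tag{3.5}$$

If $V(q)\le v_0$, Lemma 2.2 gives $\mathcal P^k\sqrt\Pi\,(q)\le2^{-k}\sqrt{\Pi(q)}$. By (3.1), it follows that $U(q)\le C\sqrt{D(q)}\le C$.

Next, $\sum\sqrt D\le C$ along every $R$-orbit segment in $\Delta^\circ\cap\{V\ge v_0\}$. By Lemma 2.3, it suffices to check this in a small neighborhood of each edge point $b$. For $b=b(s_\pm)$ it follows from Lemma 3.1. For any other $b$ we have $D\asymp p_l$, and $M_l$ stays on one side of $1$ and away from it, so the sum is dominated by a geometric series.

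Splitting (3.5) at the first time that $V(Q_k)\le v_0$, and using (3.1), we obtain $U\le C$.

*The inequalities.* We have $W=w+\mathcal P^2W$. The three preimages of $q_0$ other than $q_{-1}$ have total variance $V(q_0)-V(q_{-1})$, which gives (3.3). Also $W(q_{-k})\le\sum_{j\ge k}\mathcal P^{2j}w(q)\to0$, so summing (3.3) gives (3.4).

*Continuity.* As a sum of nonnegative continuous functions, $U$ is lower semicontinuous. Let $U^*$ be its upper semicontinuous envelope on $\Delta^\circ$. The inverse branches and transition probabilities are continuous, so splitting (3.5) at time $k$ gives

$$U^*(q)\le U(q)+\mathbb E\,U^*(Q_k).$$

By bounded convergence, it suffices to show that $U^*(q_{-k})\to0$ along every backward orbit.

Along such an orbit $V$ decreases to a limit, so $D(q_{-k})\to0$. If the limit is less than $v_0$, we use $U^*\le C\sqrt D$ on $\{V<v_0\}$.

Otherwise the cluster points belong to the finite set of edge points with that limiting variance. Since $R$ is continuous and fixes them, $|q_{-k}-q_{-k-1}|\to0$. So the orbit converges to one of them, say $b$. We cannot have $M_l(b)<1$, as $p_l$ would then increase along the backward orbit. Lemma 3.1 excludes $M_l(b)=1$.

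Hence $M_l(b)>1$. Then $R$ has a local inverse at $b$ that contracts $p_l$ and moves points by $O(p_l)$. For $p$ near $b$, applying (3.4) along this inverse gives $U(p)=O(\sqrt{p_l})$. Thus $U^*(q_{-k})\to0$. ∎

### 3.3 The density away from the spikes

Let $K\subset\operatorname{int}I\setminus\{\alpha,1-\alpha\}$ be a compact interval, so that $0<\mu<1$ on $K$. For small $\eta$, the map $R$ acts on $N=N(K,\eta)$ by $(s,z)\mapsto(s,\psi_s(z))$, with $\psi_s$ strictly increasing and $\psi_s'(0)=\mu(s)$. For Borel $E\subset K$ put

$$F_E=\{(s,z):s\in E,\ \psi_s(\eta)<z\le\eta\}.$$

The sets $R^kF_E$, $k\geq 0$, partition $N\cap L^{-1}(E)$. The map $R$ is injective on $N$, so it preserves $\nu$ there.

Let $\mathcal A_k$ be the event that the $R$-orbit of the seed visits $R^kF_E$. There can be at most one visit, so

$$\mathbb P(\mathcal A_k)=\int_{R^kF_E}W\,d\nu=\int_{F_E}W\circ R^k\,d\nu .$$

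The events $\mathcal A_k$ increase to $\{L\in E\}$, up to a null set. By (3.3), $W\circ R^{k+1}-W\circ R^k=O(\theta^{k/2})$ on $N$. So $W\circ R^k$ converges uniformly to a continuous function $W_\infty\ge w>0$. Therefore $L$ has on $K$ the continuous positive density

$$h(s)=\int_{\psi_s(\eta)}^\eta W_\infty(s,z)J(s,z)\frac{dz}z .$$

Letting $k\to\infty$ in $\nu(F_E)=\nu(R^kF_E)$ shows that

$$\int_{\psi_s(\eta)}^\eta J(s,z)\frac{dz}z=\frac{\log(1/\mu(s))}{s(1-s)} .$$

Thus $\Phi:=h/\log(1/\mu)$ is continuous and positive on $\operatorname{int}I\setminus\{\alpha,1-\alpha\}$, and

$$\Phi(s)\text{ is a weighted average of }\frac{W_\infty(s,z)}{s(1-s)}\text{ over }\psi_s(\eta)<z\le\eta. \tag{3.6}$$

Now let $s\to s_\pm$. For each $s$ we may take $\eta$ as small as we like, so we may assume that the points $q=(s,z)$ in (3.6) tend to $b(s_\pm)$. Apply (3.4) at the points $q_k$ of Lemma 3.1 and let $k\to\infty$. This gives

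$$W_\infty(q)=\sum_{k\in\mathbb Z}w(q_k)+o(1).$$

By (3.1) and Lemma 3.1, $\Phi(s)$ tends to the value in (1.5).

### 3.4 The spikes

Now take $K=\{s:s(1-s)\ge\frac32v_*\}$, which contains $\alpha$ and $1-\alpha$ in its interior. Fix $\eta\le\frac12$ so small that $V\ge\frac54v_*$ on $N=N(K,\eta)$. Let

$$p^*=\tfrac12(\alpha,1,1-\alpha),\qquad\text{so that }V(p^*)=v_*.$$

**Lemma 3.3.** *Let $q=(s,z)\in N$ and $\delta=|s-(1-\alpha)|$.*

*(i) There is $c_1>0$ such that, if $z\le c_1\delta^2$, one $T$-preimage of $q$ lies in $N$ and the other has variance $O(z/\delta^2)$.*

*(ii) If $z\to0$ and $\delta^2/z\to0$, both $T$-preimages tend to $p^*$.*

**Proof.** Put $t_0=q_3/(1-z)=1-s+O(z)$, so that $|t_0-\alpha|=\delta+O(z)$. The equation $G(t)=0$ reads

$$(1-z)(t-\alpha)(t-t_0)=z\,t(1-t).$$

(i) The right side is positive, so the root $t$ on the same side of $\alpha$ as $t_0$ lies beyond $t_0$. For small $c_1$ this gives $|t-\alpha|\ge\delta/2$, and then $|t-t_0|\le z/\delta$.

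By (2.1), the corresponding preimage has $p_2\le z/\delta^2\le c_1$ and $p_1=t-\alpha p_2=1-s+O(c_1)$. Since $L(p)=1-s\in K$, it lies in $N$ if $c_1$ is small. By (1.4), the other preimage has variance $D(p)=O(p_2)$.

(ii) Here $t_0-\alpha=o(\sqrt z)$, so both roots satisfy $(t-\alpha)^2/z\to\alpha(1-\alpha)$. Substitute this in (2.1). ∎

Let $\tau$ be the first time that the $T$-orbit of the seed enters $N$. Let $\omega_0$ and $\omega_1$ be the $\nu$-densities of the entry point on the events that $\tau$ is even and odd, respectively. Since $L\circ T=1-L$, the law of $L$ has on $K$ the density

$$h(s)=h_0(s)+h_1(1-s),\qquad h_i(s)=\int_0^\eta\omega_i(s,z)J(s,z)\frac{dz}z .$$

Put $W_0=W$ and $W_1=\mathcal PW$. Both are continuous and $O(V)$. Decomposing according to the point visited just before entry,

$$\omega_0(q)\le w(q)+\sum_{Tp=q,\ p\notin N}W_1(p),\qquad\omega_1(q)\le\sum_{Tp=q,\ p\notin N}W_0(p).$$

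In particular, the $\omega_i$ are bounded. Equality holds when both preimages have $V<\frac54v_*$, because then no iterated preimage of $q$ lies in $N$.

By Lemma 3.3(i), $\omega_i=O(\sqrt z+z/\delta^2)$ for $z\le c_1\delta^2$. This range contributes $O(1)$ to $h_i$. It follows that $h_i$ is bounded when $\delta$ is bounded below.

For small $\delta$, fix a large $\Lambda$. The ranges $c_1\delta^2\le z\le\Lambda\delta^2$ and $1/\Lambda\le z\le\eta$ contribute $O(\log\Lambda)$. The remaining range has logarithmic length $\log\delta^{-2}-2\log\Lambda$. On it, by Lemma 3.3(ii), $\omega_iJ$ is uniformly as close as we like to $2W_{1-i}(p^*)/(2v_*)$ once $\Lambda$ is large. Hence

$$h_i(s)\sim\frac{W_{1-i}(p^*)}{v_*}\log\frac1{\delta^2}\qquad(\delta\to0).$$

The two expressions for $h$ agree almost everywhere, so the resulting asymptotics hold for the continuous version found in §3.3. Comparing with $\log(1/\mu)$, we see that $\Phi$ extends continuously, with the positive values

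$$\Phi(\alpha)=\frac{1}{v_*}\sum_{k\text{ even}}\mathcal P^kw(p^*),\qquad\Phi(1-\alpha)=\frac{1}{v_*}\sum_{k\text{ odd}}\mathcal P^kw(p^*) \tag{3.7}$$

if $\alpha\ne\frac12$. If $\alpha=\frac12$, then $\Phi(\frac12)$ is the mean of these two expressions.

By Lemma 2.1(i) there is no mass outside $\operatorname{int}I$. This completes the proof of Theorem 1.2. ∎

**Proof of Corollary 1.3.** Put $x=s(1-s)-v_*$. Near $s_\pm$ we have $\log(1/\mu)\sim4x/v_*$ and $|dx/ds|\to\sqrt{1-4v_*}$. Hence

$$\mathbb P\big(L(1-L)\le v_*+x\big)=\left(\frac{2(\Phi(s_-)+\Phi(s_+))}{v_*\sqrt{1-4v_*}}+o(1)\right)x^2 .$$

Now use $\varrho'(v)=\varrho(1-\varrho^2)/(2v)$.

The event $\rho^*\ge\rho_{\max}-\varepsilon$ says that $L$ lies in an interval centered at $1/2$ of length $\asymp\sqrt\varepsilon$. Integrating $h$ over this interval gives the second assertion. ∎

**Comparison with computations.** For uniform seeds in $\mathbb R^3$, the best of $10^7$ independent runs should exceed $\rho_{\min}$ by a median of about $\sqrt{\log2/(10^7C_0)}$. The table compares this with the sample minima reported in [8, §4].

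| $\lambda$ | $C_0$ | Predicted median gap | Gap in [8] |
|---|---|---|---|
| $[1,2/3,1/3]$ | 7.7 | $1.0\times10^{-4}$ | $1.8\times10^{-4}$ |
| $[1,1/2,1/3]$ | 7.9 | $0.9\times10^{-4}$ | $2.7\times10^{-4}$ |
| $[1,5/9,1/9]$ | 1.5 | $2.2\times10^{-4}$ | $1.5\times10^{-4}$ |
| $[1,7/9,1/9]$ | 1.4 | $2.2\times10^{-4}$ | $2.6\times10^{-4}$ |

Each reported gap is a single draw. The scales agree, although the second draw lies in the top one percent of the predicted distribution.

## 4. Proof of Theorem 1.4

We may assume that $K=\{s:s(1-s)\ge v_1\}$ with $v_*<v_1<\frac14$. Fix $N=N(K,\eta)$. The lower bound follows from Lemma 2.1(iii):

$$\mathbb P(L\in E)\ge\int_{N\cap L^{-1}(E)}w\,d\nu\ge c|E|.$$

For the upper bound, let $|E|\le\delta$ with $\delta$ small, and put $\ell=\log(1/\delta)$. We show that, outside an event of small probability, an orbit with $L\in K$ reaches $N$ within a number of steps polynomial in $\ell$. We then apply (2.2) at that time.

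Define the bad events

$$\mathcal B_{-1}=\{\min_ip_i<\delta^2\},\qquad\mathcal B_k=\{\min_i|m(T^kp)-\alpha_i|<\delta^3\}\quad(k\ge0).$$

By (1.3), $\mathbb P(\mathcal B_{-1})\le C\delta$. If none of $\mathcal B_{-1},\dots,\mathcal B_{k-1}$ occurs, then the formula for $T$ and the monotonicity of $V$ give

$$T^kp\in\Omega_k:=\{q:\min_iq_i\ge\delta^{2+6k},\ V(q)\ge c\delta^2\}.$$

**Claim I.** *The probability that $\mathcal B_k$ is the first bad event is at most $C\delta((k+1)\ell)^{n-2}$.*

In the coordinates $\xi$, the set $\Omega_k$ lies in a cube of side $C(k+1)\ell$. Along each line $t\mapsto\xi+t(\alpha_1,\dots,\alpha_{n-1})$ we have $dm/dt=V>0$. So the part of the line on which $V\ge c\delta^2$ and $|m-\alpha_i|<\delta^3$ has length $O(\delta)$. Fubini's theorem and (2.2) prove the claim.

Each edge point $b$ has a neighborhood $O_b$ of one of two types:

- (a) some $M_l$ is at least $1+c$ on $O_b$;
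- (b) every $p\in O_b\cap\Delta^\circ$ with $L(p)\in K$ lies in $N$.

Indeed, (2.3) gives (a) if $b\notin b(I)$. Lemma 2.1(ii) and (iii) give (b) if $b\in b(I)$, vacuously so when $b\notin b(K)$. Let $B$ be given by Lemma 2.3, whose proof uses only finitely many of the $O_b$. Put $k_0=\lceil\ell^{B+2}\rceil$.

**Claim II.** *If $\delta$ is small, $L(p)\in K$, and no $\mathcal B_k$ with $k<2k_0$ occurs, then $R^{k_0}p\in N$.*

Otherwise none of $p,Rp,\dots,R^{k_0}p$ lies in $N$. Since $\Pi(p)\ge\delta^{2n}$, Lemma 2.2 shows that at most $C\ell$ of these points have $V<v_0$. The rest form at most $B$ blocks, each a single point or contained in a neighborhood of type (a).

A block starting at $R^jp$ has length at most $C(j+1)\ell$, because its growing coordinate starts at no less than $\delta^{2+12j}$ and cannot exceed $1$. Therefore $k_0\le(C\ell)^{B+1}$. This is false for small $\delta$, which proves the claim.

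Combining the two claims with (2.2),

$$\mathbb P(L\in E)\le C\delta\,k_0(k_0\ell)^{n-2}+C\,\nu\big(N\cap\Omega_{2k_0}\cap L^{-1}(E)\big).$$

By Lemma 2.1(iii), the last term is at most $C\delta(k_0\ell)^{n-2}$. Thus $\mathbb P(L\in E)\le C\delta\ell^\beta$ for some $\beta$.

Taking $\delta=|E|$ gives the upper bound for small $|E|$, and enlarging $C$ covers the other sets. Letting $\delta\to0$ shows that null subsets of $K$ have probability zero. Since $L\in\operatorname{int}I$ almost surely, the theorem follows. ∎

## 5. Conclusion and Open Questions

Akaike's variance inequality comes from a conservation law, (1.4). With three distinct eigenvalues, this law determines the singularities of the distribution of the ROC and the behavior of both its tails. It also quantifies how rarely the essential best ROC of [8] is seen: the chance of being within $\varepsilon$ of it is $O(\varepsilon^2)$, against at least $c\sqrt\varepsilon$ for the worst case.

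For $n\ge4$ our results are less complete. We do not know whether the density is bounded. The spikes for $n=3$ arise because $T$ collapses the whole line $m=\alpha$ to a point. For larger $n$, the image of the hyperplane $m=\alpha_i$ has positive dimension, which may smooth them out. We have also not determined the order of the tail at $\rho_{\min}$ for $n\ge4$.

## Appendix A. Proofs of Two Auxiliary Lemmas

**Proof of Lemma 2.2.** Let $q=Tp$, so that $V(p)\le V(q)\le v_0$. For small $v_0$, the point $p$ is near a vertex $e_i$, and $|m(p)-\alpha_i|\le1-p_i=O(V(p))$. Hence $q_i=O(v_0)$, and $q_l\asymp p_l/V(p)$ for $l\ne i$.

The point $q$ is also within $O(v_0)$ of a vertex $e_j$, and necessarily $j\ne i$. So $p_j\asymp V(p)$, and $p_l=O(v_0V(p))$ for $l\ne i,j$. It follows that $|m(p)-\alpha_i|\asymp V(p)$, and

$$\frac{\Pi(q)}{\Pi(p)}=\frac{\prod_l(\alpha_l-m(p))^2}{V(p)^n}\asymp V(p)^{2-n}.$$

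This exceeds $16$ when $v_0$ is small. ∎

**Proof of Lemma 2.3.** Fix $v\in[v_0,\frac14]$. Finitely many edge points $b$ have $V(b)=v$. Choose disjoint open neighborhoods $O_b'\subset O_b$ of them such that $R(O_b')$ meets none of the others.

There is $\gamma>0$ such that $p\in\bigcup O_b'$ whenever $V(p)$ and $V(Rp)$ both lie in $(v-\gamma,v+\gamma)$. Otherwise compactness would give a point outside $\bigcup O_b'$ with $V=v$ and $D=0$, contrary to (1.1).

The points of an orbit with variance in this interval are consecutive. All of them, except possibly the last, therefore lie in the same $O_b'$. Finitely many such intervals cover $[v_0,\frac14]$, and the lemma follows. ∎

## Appendix B. The Midpoint Spectrum

**Proposition B.1.** *If $n=3$, $\alpha=\frac12$ and $g\equiv1$, then $\Phi(\frac12)<\Phi(s_\pm)$.*

**Proof.** Here $p^*=(\frac14,\frac12,\frac14)$. By (1.5) and (3.7),

$$\Phi(s_\pm)=\frac1{2\sqrt2},\qquad\Phi(\tfrac12)=\frac1{2\sqrt2\,\pi}\sum_{k\ge0}r_k,\qquad r_k=\frac{\mathcal P^kw(p^*)}{w(p^*)}.$$

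Replace the $\alpha_i$ by $1,0,-1$, which does not change $T$, and compute $m$ and $V$ on this scale. The zeros $t_1,t_2$ of $G$ solve $t^2+m(q)t-q_2=0$, so

$$(t_1-t_2)^2=m(q)^2+4q_2\ge1-V(q).$$

From (2.1),

$$V(S_jq)=\frac{|t_j^3-t_j|}{|t_1-t_2|},\qquad\frac{w(S_jq)}{w(q)}=\frac{\sqrt{V(S_jq)}}{|t_1-t_2|}.$$

The two preimages of $p^*$ have $m=\pm1/\sqrt2$, variance $\frac14$ and middle coordinate $\frac14$. Hence $r_1=1/\sqrt2$. Their preimages have variances $V_\pm=(3\pm\sqrt3)/24<\frac15$, so

$$r_2=(\sqrt{V_+}+\sqrt{V_-})/\sqrt3<0.39.$$

Whenever $V(q)\le\frac15$, identity (1.4) and the Cauchy–Schwarz inequality give

$$\frac{\mathcal Pw(q)}{w(q)}\le\sqrt{\frac{2V(q)}{1-V(q)}}\le\frac1{\sqrt2}.$$

Therefore $\sum r_k\le1+2^{-1/2}+0.39/(1-2^{-1/2})<3.05<\pi$. ∎
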